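\documentclass[12pt]{article}
\usepackage[textwidth=6.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,times}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\varepsilon}
\newcommand{\pb}{\overline{p}}
\newcommand{\probit}{p_{\rm probit}}
\newcommand{\plog}{p_{\rm log}}
\newcommand{\dmin}{\underline{\delta}}
\newcommand{\dmax}{\overline{\delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{\Large Extremizing Means and Medians of Probability Forecasts\\ under Information Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

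\begin{document}
\maketitle

\begin{abstract}
A pooled probability forecast can often be improved by moving it away from one half. Satop\"a\"a, Pemantle, and Ungar explained this for one pool: in their Gaussian partial information model with prior $1/2$, an oracle holding all the forecasters' information extremizes the probit average more often than not. This paper proves that conclusion for a class of nonlinear pools containing the mean, the median, and the trimmed means of the probabilities. The result holds for every prior and every overlap structure in which no single forecaster already matches the benchmark. The benchmark may be either the oracle or the best aggregator computable from the forecasts. For prior $1/2$, the extremization ratios of all these pools obey one explicit Cauchy bound, which is sharp for equally informed forecasters. The bound follows from a nonlinear extension of Sheppard's formula. A non-strict version of the main result holds for the oracle when the observed information has arbitrary symmetric distributions.
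\end{abstract}

\section{INTRODUCTION AND OVERVIEW}

\subsection{The Extremizing Problem}

A decision-maker who receives several probabilities for the same event usually reduces them to a central value, such as their mean or median. Such a rule is called a \emph{pool}. Experience shows that pools tend to be too cautious, and it is common to \emph{extremize} them by pushing the result toward zero or one. The informal justification is that a group knows more than its typical member. This leaves open which pools are too cautious, how often, and by how much.

Satop\"a\"a, Pemantle, and Ungar (2016), abbreviated SPU below, answered these questions for the average of the probit scores. That pool is linear in the underlying Gaussian variables, so the analysis reduces to a bivariate normal distribution. No such reduction is available for the mean or the median of the probabilities. The present paper replaces linearity by two monotonicity properties that these pools share.

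\subsection{The Gaussian Partial Information Model}
\label{ss:model}

In the model of SPU, $\{X_B\}$ is a centered Gaussian process indexed by the Borel subsets of $S=[0,1]$, with $\Cov(X_B,X_C)=|B\cap C|$. The target event is $A=\{X_S>t\}$, so the prior probability is $\Phi(-t)$. Forecaster $i\in\{1,\dots,N\}$ observes $X_i:=X_{B_i}$. With $\delta_i=|B_i|$ and $\rho_{ij}=|B_i\cap B_j|$, the forecast is
\[
p_i=\P(A\mid X_i)=\Phi(P_i),\qquad P_i=\frac{X_i-t}{\sqrt{1-\delta_i}} .
\]
The averages of the forecasts on the probability, probit, and log-odds scales are denoted by $\pb$, $\probit$, and $\plog$.

There are two benchmarks. The \emph{oracular} aggregator is based on $X^*=X_{B_1\cup\dots\cup B_N}$. The \emph{revealed} aggregator $\P(A\mid p_1,\dots,p_N)$ is based on $X^*=\E(X_S\mid X_1,\dots,X_N)$. In both cases $X_S-X^*$ is independent of $(X^*,X_1,\dots,X_N)$ and $\Cov(X^*,X_i)=\delta_i$. Writing $\delta^*=\Var(X^*)$, the benchmark is
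\[
p^*=\Phi(P^*),\qquad P^*=\frac{X^*-t}{\sqrt{1-\delta^*}} .
\]
Every statement about $p^*$ applies to both benchmarks. To exclude degenerate forecasts, we assume throughout that $\delta_i>0$ for all $i$ and that $\delta^*<1$.

The benchmark \emph{extremizes} a pooled forecast $q$ if $(q-1/2)(p^*-q)>0$, and \emph{anti-extremizes} it if this product is negative. For $q\ne1/2$, extremizing means that the \emph{extremization ratio}
\[
\alpha=\Phi^{-1}(p^*)/\Phi^{-1}(q)
\]
exceeds one. The main result of SPU, their Proposition 4.2, concerns $t=0$, $q=\probit$, and the oracle. It states that $\alpha$ is then Cauchy with location at least one, and that $\P(\alpha>1)>1/2$ if the $\delta_i$ are not all equal.

\subsection{Contributions}

This paper improves that result in three ways.
\begin{enumerate}[(i)]
\item Theorem \ref{thm:main} proves that extremizing has probability greater than $1/2$ for a whole class of pools, for every threshold $t$, and for both benchmarks. For instance, the revealed aggregator extremizes $\pb$ more often than not unless all the forecasts coincide.
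\item Theorem \ref{thm:cauchy} bounds the distribution of $\alpha$ at $t=0$ by an explicit Cauchy law, uniformly over the class. The bound is attained, and it justifies extremizing by a definite factor.
\item Theorem \ref{thm:additive} removes normality. The oracle extremizes the mean and the median at least as often as it anti-extremizes them whenever the pieces of information are independent and symmetric and the unobserved part has a positive log-concave density.
\end{enumerate}

\subsection{Organization of the Paper}

Section \ref{sec:prior} describes earlier results and the origin of the tools used here. Section \ref{sec:pools} defines the class of pools. Section \ref{sec:gauss} treats the Gaussian model, and Section \ref{sec:additive} treats non-Gaussian information. Section \ref{sec:discussion} lists the cases that remain open. Proofs are collected in the Appendix.

\section{PRIOR WORK ON EXTREMIZING}
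\label{sec:prior}

\subsection{Inefficiency of Averages}

Ranjan and Gneiting (2010) prove that a non-trivial weighted average of calibrated probabilities is uncalibrated and lacks sharpness. Satop\"a\"a and Ungar (2015) extend this to real-valued forecasts, measuring under-confidence by variance. Satop\"a\"a (2017) shows that, with finite information sets, a pool that stays strictly between the smallest and largest of differing forecasts cannot be the revealed aggregator. He also observes that the arithmetic mean gives the right weight to information that everyone shares and too little to the rest. That observation is the intuition behind the monotonicity used below. Empirically, Baron et al.\ (2014) find that both the mean and the median benefit from extremizing. These results do not bound the probability that the needed correction points outward.

\subsection{Model-Based Approaches}

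In addition to the Cauchy law, SPU show that the revealed aggregator extremizes $\probit$ when the information structure is compound symmetric. They leave $t\neq0$ for later study. Ernst et al.\ (2016) derive a Bayesian aggregator for two forecasters with unknown overlap, and Satop\"a\"a et al.\ (2017) enlarge the Gaussian model and develop its estimation. Lichtendahl et al.\ (2022) compute Bayesian aggregators in conjugate models and find that they often extremize $\pb$ but sometimes do the opposite. The term anti-extremizing is theirs. Like Satop\"a\"a and Ungar (2015), they favor measuring extremeness from the prior instead of from $1/2$.

A separate literature selects aggregators by their worst-case expected loss (Arieli et al., 2018; Neyman and Roughgarden, 2022; Chen et al., 2026). For the probability of extremizing under an arbitrary overlap structure, we know of no result stronger than that of SPU.

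\subsection{Correlation Inequalities}

Harris (1960) and Esary et al.\ (1967) show that increasing functions of independent variables are non-negatively correlated. Pitt (1982) proves a Gaussian analogue by interpolation, a method used here through the covariance identity in Bobkov et al.\ (2001). Our quantitative bound also needs a lower bound on the size of the zero set of an odd map. This is a simple case of the waist inequalities of Gromov (2003); see Akopyan and Karasev (2018) for odd maps. The Appendix proves the version we need by the classical combination of Borsuk's theorem with a Crofton-type average. We have not seen the resulting inequality, Proposition \ref{prop:sign}(ii), elsewhere. The facts about log-concave laws that we use go back to Lewis and Thompson (1981) and Bobkov (1996).

\section{REGULAR POOLS}
\label{sec:pools}

\subsection{Motivating Examples}

One might expect every pool that stays within the range of the forecasts to be too cautious. Two examples show that this is false.

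\begin{example}
\label{ex:bold}
Let $N=2$ and $t=0$, and let the pool report whichever forecast is farther from $1/2$. Suppose the forecasters share a set of length $1/2$ and each has a private set of length $\ee$. Then $X_i=C+\sqrt\ee\,U_i$, where $C,U_1,U_2$ are independent centered normal variables whose laws do not depend on $\ee$. The oracle sees $C+\sqrt\ee\,(U_1+U_2)$. For fixed $C>0$, $U_1$, and $U_2$, and for small $\ee$, the oracle extremizes the pool exactly when
\[
C+\sqrt\ee\,(U_1+U_2)>\{1-O(\ee)\}\{C+\sqrt\ee\max(U_1,U_2)\}.
\]
As $\ee\to0$ this becomes $\min(U_1,U_2)>0$. The case $C<0$ is symmetric, so the probability of extremizing tends to $1/4$.
\end{example}

The second example shows that even $\probit$ can fail once the information is not Gaussian.

\begin{example}
\label{ex:coins}
Let $\xi_0=\pm4$, $\xi_1=\pm1$, and $\xi_2=\pm1$ have independent fair signs. Let $R$ be independent of them, with a positive symmetric density and distribution function $G$. The event is $A=\{\xi_0+\xi_1+\xi_2+R>0\}$, and Forecaster $i\in\{1,2\}$ sees $\xi_0$ and $\xi_i$. By symmetry we may take $\xi_0=4$. According as $\xi_i=1$ or $-1$, the forecast is
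\[
a=\{G(6)+G(4)\}/2\qquad\text{or}\qquad b=\{G(4)+G(2)\}/2 .
\]
If both report $a$, the oracle's forecast $G(6)$ extremizes the common report. If both report $b$, its forecast $G(2)$ anti-extremizes it. With the remaining probability $1/2$ the reports differ and the oracle's forecast is $G(4)$.

Suppose the density is constant on $[2,6]$, as is the log-concave density $e^{-\max(|x|-7,0)}/16$. Then $G(4)=(a+b)/2$, so $\pb$ is extremized and anti-extremized with probability $1/4$ each. The probit and log-odds transformations are strictly convex on $(1/2,1)$, so $\probit$ and $\plog$ exceed $G(4)$ when the reports differ. These two pools are anti-extremized with probability $3/4$. If the density is instead strictly increasing on $[2,6]$, then $G(4)<(a+b)/2$, and $\pb$ is also anti-extremized with probability $3/4$.
\end{example}

\subsection{Definition of Regularity}

The examples suggest limiting how fast a pool may react, on a scale suited to the unobserved information. Let $G$ be a distribution function with a positive, symmetric, log-concave density on $\R$, and call $G^{-1}(p)$ the \emph{score} of $p$. In the Gaussian model $G=\Phi$.

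\begin{quote}
\textbf{Regular Pools.} Write a pool as $q=G\{M(s)\}$, where $s_i=G^{-1}(p_i)$ and $M:\R^N\to\R$. The pool is \emph{regular} (for $G$) if
\begin{enumerate}[(R1)]
\item $M(-s)=-M(s)$;
\item $M$ is non-decreasing in each coordinate; and
\item $M(s+h\one)\le M(s)+h$ for all $h\ge0$, where $\one=(1,\dots,1)$.
\end{enumerate}
\end{quote}
The conditions have the following meaning.
\begin{enumerate}[(i)]
\item \textbf{Neutrality.} By (R1), it makes no difference whether the forecasts are stated for $A$ or for its complement.
\item \textbf{Monotonicity.} By (R2), raising one forecast cannot lower the pool.
\item \textbf{No Amplification.} By (R3), a common shift of all scores moves the pool by at most that shift. This is the condition violated in Example \ref{ex:bold}, where the pool jumps as the two scores pass through $(s,-s)$.
\end{enumerate}
The pool need not be smooth or treat the forecasters alike.

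\subsection{Preliminary Observations}

The usual measures of central tendency are regular.

\begin{proposition}
\label{prop:regular}
Let $w_1,\dots,w_N\ge0$ sum to one. The pools $\sum_i w_ip_i$ and $G\{\sum_i w_iG^{-1}(p_i)\}$ are regular. If $w_i=w_{N+1-i}$ for all $i$, they remain regular when applied to the forecasts sorted in increasing order. In particular, the mean, median, midrange, and symmetrically trimmed or winsorized means of the probabilities are regular for every $G$ as above.
\end{proposition}

A strict inequality needs one more condition, because a pool that copies a fully informed forecaster requires no correction. In the Gaussian model $\Var(X^*-X_i)=\delta^*-\delta_i$. Hence
\[
L=\{i:\delta_i<\delta^*\}
\]
is the set of forecasters who do not already report $p^*$. Call a pool \emph{responsive} if $M(s)<M(s')$ whenever $s\le s'$ coordinatewise and $s_i<s_i'$ for all $i\in L$. This forces $L\neq\emptyset$. Two cases are immediate:
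\begin{enumerate}[(a)]
\item If $L=\{1,\dots,N\}$, every pool in Proposition \ref{prop:regular} is responsive.
\item If the forecasts are not almost surely identical, then $L\ne\emptyset$, and $\pb$ and $\probit$ are responsive. So are their versions with arbitrary positive weights.
\end{enumerate}

\section{EXTREMIZING UNDER THE GAUSSIAN MODEL}
\label{sec:gauss}

\subsection{General Prior and Information Structure}

The first theorem identifies the more likely direction of the correction.

\begin{theorem}
\label{thm:main}
Consider the Gaussian model with any sets $B_1,\dots,B_N$ and any threshold $t$. Let $p^*$ be the oracular or the revealed aggregator, and let $q$ be a regular pool.
\begin{enumerate}[(i)]
\item The probability that $p^*$ extremizes $q$ is at least the probability that it anti-extremizes $q$.
\item If $q$ is responsive, then $p^*$ extremizes $q$ with probability strictly greater than $1/2$.
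\item If $q$ is responsive and (R3) holds with equality, then also
\[
\P\big\{(q-\P(A))(p^*-q)>0\big\}>1/2 .
\]
\end{enumerate}
\end{theorem}

By observation (b), part (ii) applies to $\pb$ and $\probit$ as soon as two information sets differ by a set of positive length. This condition is also necessary, since otherwise $q=p^*$. Part (iii) measures extremeness from the prior. It covers weighted and trimmed probit averages and the median of an odd number of forecasts.

\subsection{A Sharp Cauchy Bound}

For a nonlinear pool, $\alpha$ is in general not a ratio of normal variables. Its distribution can nevertheless be compared with a Cauchy law. Define
\[
\dmin=\min_{1\le i\le N}\delta_i,\qquad
\dmax=\max_{i\in L}\delta_i,\qquad
\kappa=\sqrt{\frac{1-\dmax}{1-\delta^*}},\qquad
\beta=\sqrt{\frac{\delta^*-\dmin}{\dmin}} .
\]
When $L\neq\emptyset$, we have $\kappa>1$ and $\beta>0$.

\begin{theorem}
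\label{thm:cauchy}
Let $t=0$, let $p^*$ be either benchmark, and let $q$ be a regular and responsive pool. Then
\begin{equation}
\label{eq:cauchy}
\P(\alpha\ge x)\;\ge\;\frac12+\frac1\pi\arctan\frac{\kappa-x}{\kappa\beta}
\end{equation}
for $0\le x\le1$, and $\P(\alpha=1)=0$. If $L=\{1,\dots,N\}$, then \eqref{eq:cauchy} holds for $0\le x\le\kappa$. If all the $\delta_i$ are equal, the pool $q=p_1$ attains equality for every $x$.
\end{theorem}

The right side of \eqref{eq:cauchy} is the upper tail of a Cauchy law with location $\kappa$ and scale $\kappa\beta$. It is the same for all pools, and it involves the information structure only through $\dmin$, $\dmax$, and $\delta^*$. Among equally informed forecasters, no regular and responsive pool is less likely to need extremizing than one forecaster taken alone. The bound cannot be improved even for the median: adding enough copies of Forecaster 1 makes the median equal to $p_1$ and leaves the parameters unchanged.

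The theorem also indicates how far to extremize. Suppose $L=\{1,\dots,N\}$ and $1<x<\kappa$. On the event $\{\alpha\ge x\}$, the forecast $\Phi\{x\,\Phi^{-1}(q)\}$ is strictly closer to $p^*$ than $q$ is. It therefore has a smaller expected Brier score given the benchmark's information, and by \eqref{eq:cauchy} this happens with probability greater than $1/2$. For example, if every $\delta_i$ is $0.8$ and $\delta^*=0.95$, then $\kappa=2$. Each pool of Proposition \ref{prop:regular} then needs extremizing with probability above $0.77$, and its probit score should be at least doubled with probability at least $1/2$.

\subsection{A Nonlinear Sheppard Inequality}

Both theorems compare the sign of the pooled score $M$ with the sign of the gap $P^*-xM$. For two linear functions of a standard normal vector, the formula of Sheppard (1899) says that the signs differ with probability $\theta/\pi$, where $\theta$ is the angle between the gradients. The next proposition extends this to an inequality for nonlinear functions. We use the convention $\sgn0=0$.

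\begin{proposition}
\label{prop:sign}
Let $\xi$ be standard normal in $\R^n$. Let $K_1,K_2\neq\{0\}$ be closed convex cones such that, for some $c\in[0,1]$,
\[
\ip ab\ge c\,|a|\,|b|\qquad\text{for all }a\in K_1,\ b\in K_2 .
\]
Let $f,g:\R^n\to\R$ be Lipschitz, with $\nabla f\in K_1$ and $\nabla g\in K_2$ almost everywhere.
\begin{enumerate}[(i)]
\item The variables $\sgn f(\xi)$ and $\sgn g(\xi)$ have non-negative covariance.
\item If $f$ and $g$ are odd and $c>0$, then $\P\{f(\xi)g(\xi)<0\}\le\pi^{-1}\arccos c$.
\end{enumerate}
\end{proposition}

Part (i) is a variant of Pitt's theorem. Part (ii) supplies the constant in \eqref{eq:cauchy}. In the application, the angle condition comes from the inequality $\rho_{ij}\le\min(\delta_i,\delta_j)$, and no other property of the overlaps is used. The results for the revealed aggregator therefore also hold in the larger Gaussian model of Satop\"a\"a et al.\ (2017) whenever that inequality does.

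\section{EXTREMIZING WITHOUT NORMALITY}
\label{sec:additive}

\subsection{The Additive Model}

Normality is natural when an outcome depends on many small pieces of information. It is less so when a few discrete or heavy-tailed factors dominate. The following model allows both.

\begin{quote}
\textbf{The Additive Model.} Let $\xi_1,\dots,\xi_m,R$ be independent random variables, each symmetric about zero. The laws of the $\xi_k$ are otherwise arbitrary. The unobserved remainder $R$ has a positive log-concave density on $\R$ and distribution function $G$. The target is $A=\{\xi_1+\dots+\xi_m+R>t\}$. Forecaster $i$ reports the conditional probability of $A$ given $\{\xi_k:k\in B_i\}$, where $B_1\cup\dots\cup B_N=\{1,\dots,m\}$. The oracle reports $G(\xi_1+\dots+\xi_m-t)$.
\end{quote}

No moments of the $\xi_k$ are assumed. The Gaussian model is recovered by cutting $\bigcup_iB_i$ into the cells of the Venn diagram of the information sets.

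\subsection{General Information Structure}

\begin{theorem}
\label{thm:additive}
In the additive model, let $q$ be regular for $G$. For all sets $B_i$ and every threshold $t$, the probability that the oracle extremizes $q$ is at least the probability that it anti-extremizes $q$.
\end{theorem}

The reason is that favorable news raises the pooled score, but never by more than it raises the oracle's score. The pooled score and the gap to the oracle are thus non-decreasing functions of the same independent variables.

By Proposition \ref{prop:regular}, the theorem applies to the mean, median, and trimmed means of the probabilities whatever $G$ is. It applies to $\probit$ when $R$ is normal and to $\plog$ when $R$ is logistic. Example \ref{ex:coins} shows that the inequality can be an equality, that $\probit$ and $\plog$ cannot be included for every $G$, and that log-concavity cannot simply be dropped.

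\section{SUMMARY AND DISCUSSION}
\label{sec:discussion}

In the Gaussian model, the tendency to need extremizing is shared by all neutral and monotone pools that do not amplify common shifts. It holds for every prior, and it persists when the oracle is replaced by the revealed aggregator (Theorem \ref{thm:main}). For prior $1/2$, a sharp Cauchy bound describes how often and how strongly these pools should be extremized (Theorem \ref{thm:cauchy}). For the oracle, the qualitative conclusion survives without normality (Theorem \ref{thm:additive}). In that setting it is more robust for the mean and the median than for the probit average.

Three cases are not settled here. The first is $\plog$ in the Gaussian model. This pool is not regular for $\Phi$: with $\psi=\log\{\Phi/(1-\Phi)\}$, its derivative along the diagonal at $(s,-s)$ is $\psi'(s)/\psi'(0)$, which is unbounded. The second is whether Theorem \ref{thm:main}(iii) extends to $\pb$ when the prior is not $1/2$. The third is whether Theorem \ref{thm:additive} holds for the revealed aggregator.

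\appendix
\section{APPENDIX: PROOFS}

The proofs are given in logical order. We repeatedly use the identity
\begin{equation}
\label{eq:difference}
\P(p^*\text{ extremizes }q)-\P(p^*\text{ anti-extremizes }q)
=\E\{\sgn(q-1/2)\sgn(p^*-q)\}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:regular}}

Put $I=G'\circ G^{-1}$. This function is continuous on $(0,1)$, and its right derivative at $p$ equals the right derivative of $\log G'$ at $G^{-1}(p)$. The latter is non-increasing, so $I$ is concave.

The function $M(s)=\sum_iw_is_i$ clearly satisfies (R1)--(R3). For $M(s)=G^{-1}\{\sum_iw_iG(s_i)\}$, (R1) follows from the symmetry of $G$, and (R2) is clear. By Jensen's inequality,
\[
\sum_{i}\frac{\partial M}{\partial s_i}
=\frac{\sum_iw_iI\{G(s_i)\}}{I\{\sum_iw_iG(s_i)\}}\le1,
\]
which gives (R3). Sorting preserves the coordinatewise order and commutes with adding $h\one$, so it preserves (R2) and (R3). Negating $s$ negates and reverses the sorted vector, so (R1) is preserved when $w_i=w_{N+1-i}$. \qed

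\subsection{Proof of Proposition \ref{prop:sign}}

We use the following covariance identity (Bobkov et al., 2001). Let $\xi,\xi'$ be independent standard normal vectors and put $\xi_\tau=\tau\xi+\sqrt{1-\tau^2}\,\xi'$. For smooth Lipschitz functions $\varphi_1,\varphi_2$,
\[
\Cov\{\varphi_1(\xi),\varphi_2(\xi)\}=\int_0^1\E\ip{\nabla\varphi_1(\xi)}{\nabla\varphi_2(\xi_\tau)}\,d\tau .
\]
It extends to all Lipschitz functions by mollification and dominated convergence. We also need the lower bound on zero sets mentioned in Section \ref{sec:prior}.

\begin{lemma}
\label{lem:waist}
Let $F:\R^d\to\R^2$ be smooth and odd, and suppose $J:=\{\det(DF\,DF^{\top})\}^{1/2}$ is everywhere positive. Let $\zeta$ be standard normal in $\R^d$, and let $\eta_\ee$ be a probability density supported in $[-\ee,\ee]^2$. Then
\[
\liminf_{\ee\to0}\E\big[\eta_\ee\{F(\zeta)\}J(\zeta)\big]\ge\frac1{2\pi}.
\]
\end{lemma}

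\begin{proof}
Let $W$ be a $d\times3$ matrix of independent standard normal entries. Define the odd map $\Psi(\omega)=F(W\omega)$ on the unit sphere $\mathbb S^2$. Fix $\omega$ and an orthonormal basis $e_1,e_2$ of the tangent plane at $\omega$. The vectors $W\omega$, $We_1$, and $We_2$ are independent and standard normal. Given $W\omega=z$, the columns $DF(z)We_1$ and $DF(z)We_2$ of $D\Psi(\omega)$ are therefore independent centered normal vectors with covariance $DF(z)DF(z)^\top$. Hence $|\det D\Psi(\omega)|$ has the conditional law of $J(z)|\det\Gamma|$, where $\Gamma$ is a $2\times2$ standard normal matrix. Computing this determinant as base times height gives $\E|\det\Gamma|=\sqrt{\pi/2}\,\sqrt{2/\pi}=1$. Tonelli's theorem and the area formula now yield
\begin{equation}
\label{eq:area}
4\pi\,\E\big[\eta_\ee\{F(\zeta)\}J(\zeta)\big]
=\E\int_{\mathbb S^2}\eta_\ee(\Psi)\,|\det D\Psi|\,d\omega
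=\E\int_{\R^2}\eta_\ee(y)\,\#\Psi^{-1}(y)\,dy .
\end{equation}

Almost surely $\Psi$ has no zero on the equator. Indeed, $Z=F^{-1}(0)$ is a smooth manifold of dimension $d-2$, because $J>0$. If $\Psi(\cos\theta,\sin\theta,0)=0$, then the first two columns of $W$ equal
\[
(z\cos\theta-z'\sin\theta,\ z\sin\theta+z'\cos\theta)
\]
for some $z\in Z$ and $z'\in\R^d$. Such pairs form a smooth image of a manifold of dimension $2d-1$, which is a null set in $\R^{2d}$.

Let $\Delta>0$ be the minimum of $|\Psi|$ on the equator. The restriction of $\Psi$ to the equator is an odd loop in $\R^2\setminus\{0\}$. Its argument changes by an odd multiple of $\pi$ along one half of the equator and by the same amount along the other half. Its winding number about $0$ is therefore odd, and the winding number is the same about every $y$ with $|y|<\Delta$. Such a point $y$ has a preimage in each open hemisphere, since otherwise the loop would be contractible in $\R^2\setminus\{y\}$. The right side of \eqref{eq:area} is thus at least $2\,\P(\Delta>\sqrt2\,\ee)$, which tends to $2$.
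\end{proof}

\noindent\emph{Part (i).} Let $h$ be smooth, odd, non-decreasing, and equal to one on $[1,\infty)$. Put $h_\ee(s)=h(s/\ee)$, so that $h_\ee\to\sgn$ pointwise and boundedly. The covariance identity gives
\begin{equation}
\label{eq:cov}
\Cov\big[h_\ee\{f(\xi)\},h_\ee\{g(\xi)\}\big]
=\int_0^1\E\Big[h_\ee'\{f(\xi)\}\,h_\ee'\{g(\xi_\tau)\}\,\ip{\nabla f(\xi)}{\nabla g(\xi_\tau)}\Big]d\tau .
\end{equation}
The integrand is non-negative. Letting $\ee\to0$ proves (i).

\medskip
\noindent\emph{Part (ii).} First suppose that $f$ and $g$ are smooth and that their gradients never vanish. For $0\le\tau<1$, define an odd map on $\R^{2n}$ by
\[
F_\tau(z,z')=\big(f(z),\,g(\tau z+\sqrt{1-\tau^2}\,z')\big).
\]
Write $a=\nabla f(z)$, $b=\nabla g(\tau z+\sqrt{1-\tau^2}\,z')$, and $k=\ip ab/(|a||b|)\in[c,1]$. The rows of $DF_\tau$ are $(a,0)$ and $(\tau b,\sqrt{1-\tau^2}\,b)$, so its Jacobian is $J_\tau=|a||b|\sqrt{1-\tau^2k^2}>0$. Consequently,
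\[
\ip ab=\frac{k}{\sqrt{1-\tau^2k^2}}\,J_\tau\ge\frac{c}{\sqrt{1-\tau^2c^2}}\,J_\tau .
\]
The function $\eta_\ee(y)=h_\ee'(y_1)h_\ee'(y_2)/4$ is a probability density supported in $[-\ee,\ee]^2$. With $\zeta=(\xi,\xi')$, the right side of \eqref{eq:cov} is therefore at least
\[
4\int_0^1\frac{c}{\sqrt{1-\tau^2c^2}}\;\E\big[\eta_\ee\{F_\tau(\zeta)\}J_\tau(\zeta)\big]\,d\tau .
\]
By oddness, both variables on the left side of \eqref{eq:cov} have mean zero. Fatou's lemma and Lemma \ref{lem:waist} give
\[
\E\{\sgn f(\xi)\sgn g(\xi)\}\ge\frac2\pi\int_0^1\frac{c\,d\tau}{\sqrt{1-\tau^2c^2}}=\frac2\pi\arcsin c .
\]
The left side is at most $1-2\,\P\{f(\xi)g(\xi)<0\}$. Since $\arccos c=\pi/2-\arcsin c$, this proves (ii) in the smooth case.

In general, choose non-zero $a_0\in K_1$ and $b_0\in K_2$. For $\sigma>0$, set
\[
f_\sigma(z)=\E f(z+\sigma\xi')+\sigma\ip{a_0}z,\qquad
g_\sigma(z)=\E g(z+\sigma\xi')+\sigma\ip{b_0}z .
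\]
These functions are smooth, odd, and Lipschitz. Their gradients lie in $K_1$ and $K_2$, because the cones are closed and convex. The gradients never vanish, because $\ip{\nabla f_\sigma}{b_0}$ and $\ip{a_0}{\nabla g_\sigma}$ are at least $\sigma c|a_0||b_0|>0$. As $\sigma\to0$, we have $f_\sigma\to f$ and $g_\sigma\to g$ pointwise. By Fatou's lemma,
\[
\P\{f(\xi)g(\xi)<0\}\le\liminf_{\sigma\to0}\P\{f_\sigma(\xi)g_\sigma(\xi)<0\}\le\pi^{-1}\arccos c ,
\]
as required. \qed

\subsection{Preparations for Theorems \ref{thm:main} and \ref{thm:cauchy}}
\label{ss:prep}

Represent $X_i=\ip{v_i}\xi$ and $X^*=\ip u\xi$, with $\xi$ standard normal in some $\R^n$. Then
\[
|v_i|^2=\ip{v_i}u=\delta_i,\qquad |u|^2=\delta^*,\qquad \ip{v_i}{v_j}=\rho_{ij}\le\delta_j .
\]
Put $r_i=\sqrt{(1-\delta^*)/(1-\delta_i)}$. For $i\in L$ we have $0<r_i\le1/\kappa<1$. For $i\notin L$ we have $r_i=1$ and $v_i=u$. Define the following functions of $\xi$:
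\[
f_t=\sqrt{1-\delta^*}\;M(P_1,\dots,P_N),\qquad g_{t,x}=\ip u\xi-t-xf_t,\qquad g_t=g_{t,1}.
\]
Thus $f_t$ has the sign of $q-1/2$, and $g_t$ has the sign of $p^*-q$. By (R1), $f_0$ and $g_{0,x}$ are odd.

\medskip
\noindent\emph{Gradients.} Conditions (R2) and (R3) give $M(s+y)-M(s)\le\max(0,y_1,\dots,y_N)$ for all $s,y\in\R^N$. Hence, for $z,y\in\R^n$,
\[
f_t(z+y)-f_t(z)\le\max\big(0,\ip{r_1v_1}y,\dots,\ip{r_Nv_N}y\big).
\]
So $f_t$ is Lipschitz. The right side is the support function of the convex hull of $0,r_1v_1,\dots,r_Nv_N$, and therefore $\nabla f_t$ lies in that hull wherever it exists. It follows that, almost everywhere,
\begin{equation}
\label{eq:cones}
\begin{aligned}
\nabla f_t&\in K_1:=\operatorname{cone}\{v_1,\dots,v_N\},\\
\nabla g_{t,x}&\in K_2:=\operatorname{cone}\{u,\ u-xr_1v_1,\ \dots,\ u-xr_Nv_N\}.
\end{aligned}
\end{equation}
Both cones are finitely generated and hence closed. For $0\le\lambda\le1$ and all $i,j$,
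\begin{equation}
\label{eq:inner}
\ip{v_j}{u-\lambda v_i}=\delta_j-\lambda\rho_{ij}\ge(1-\lambda)\delta_j\ge0 .
\end{equation}

\medskip
\noindent\emph{Monotonicity.} Suppose $0<h_i\le h$ for all $i$, with $h_i<h$ for $i\in L$. Then
\begin{equation}
\label{eq:squeeze}
M(s)\le M(s_1+h_1,\dots,s_N+h_N)\le M(s+h\one)\le M(s)+h,
\end{equation}
and the first two inequalities are strict if $q$ is responsive. We apply this twice.

Lowering the threshold so that $P^*$ rises by $h$ raises $P_i$ by $h_i=r_ih$. Therefore
\begin{equation}
\label{eq:threshold}
f_t\le f_0\quad\text{and}\quad g_t\le g_0\qquad\text{for }t\ge0 .
\end{equation}
Both inequalities are strict everywhere if $t>0$ and $q$ is responsive.

Moving $\xi$ in the direction $u$ so that $P^*$ rises by $h$ raises $P_i$ by $h_i=r_i\delta_ih/\delta^*$. If $q$ is responsive, $f_t$ and $g_t$ are thus strictly increasing along every line parallel to $u$. By Fubini's theorem,
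\begin{equation}
\label{eq:ties}
\text{$f_t(\xi)$ and $g_t(\xi)$ have no atoms when $q$ is responsive.}
\end{equation}

\subsection{Proof of Theorem \ref{thm:cauchy}}

By \eqref{eq:ties}, $\alpha$ is almost surely well defined and different from one. Up to a null set, $\{\alpha<x\}=\{f_0\,g_{0,x}<0\}$.

Suppose either that $0\le x\le1$, or that $0\le x<\kappa$ and $L=\{1,\dots,N\}$. A generator of $K_2$ with $i\notin L$ occurs only in the first case. It then equals $(1-x)u$ and can be omitted. Every remaining generator, including $u$, has the form $u-\lambda v_i$ with $0\le\lambda\le x/\kappa<1$. Its length satisfies
\[
|u-\lambda v_i|^2=\delta^*-(2\lambda-\lambda^2)\delta_i
\le\delta^*-(2\lambda-\lambda^2)\dmin
=\dmin\,\{(1-\lambda)^2+\beta^2\}.
\]
Combining this with \eqref{eq:inner} and $\delta_j\ge\sqrt{\dmin}\,|v_j|$ gives
\[
\frac{\ip{v_j}{u-\lambda v_i}}{|v_j|\,|u-\lambda v_i|}
\ge\frac{1-\lambda}{\sqrt{(1-\lambda)^2+\beta^2}}
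\ge\frac{1-x/\kappa}{\sqrt{(1-x/\kappa)^2+\beta^2}}=:c>0 .
\]
This bound passes from the generators to the cones. If $a=\sum_j a_j$ and $b=\sum_i b_i$ are sums of non-negative multiples of generators, then
\[
\ip ab\ge c\sum_j|a_j|\sum_i|b_i|\ge c\,|a|\,|b| .
\]
Proposition \ref{prop:sign}(ii) now yields
\[
\P(\alpha<x)\le\frac{\arccos c}\pi=\frac12-\frac1\pi\arctan\frac{\kappa-x}{\kappa\beta},
\]
which is \eqref{eq:cauchy}. The endpoint $x=\kappa$ follows by letting $x$ increase to $\kappa$.

Finally, suppose that every $\delta_i$ equals $\delta<\delta^*$. The pool $q=p_1$ is regular and responsive, and
\[
\alpha=\kappa\,\{1+(X^*-X_1)/X_1\}.
\]
Here $X^*-X_1$ and $X_1$ are independent centered normal variables with variances $\delta^*-\delta$ and $\delta$. Hence $\alpha$ is Cauchy with location $\kappa$ and scale $\kappa\beta$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Replacing $(\xi,t)$ by $(-\xi,-t)$ replaces $q$, $p^*$, and $\P(A)$ by their complements, so we may assume $t\ge0$. By \eqref{eq:inner}, the cones \eqref{eq:cones} with $x=1$ satisfy the hypothesis of Proposition \ref{prop:sign} with $c=0$. Therefore
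\begin{equation}
\label{eq:product}
\E(\sgn f_t\,\sgn g_t)\ge\E(\sgn f_t)\,\E(\sgn g_t).
\end{equation}
Since $f_0$ and $g_0$ are odd, \eqref{eq:threshold} shows that both factors on the right are non-positive. With \eqref{eq:difference}, this proves (i).

Now let $q$ be responsive. For $t=0$, parts (ii) and (iii) coincide and follow from Theorem \ref{thm:cauchy} at $x=1$. For $t>0$, we use the following fact: if $\varphi$ is continuous and lies everywhere strictly below an odd function, then $\E\sgn\varphi(\xi)<0$. Indeed, $\varphi(z)+\varphi(-z)<0$ for all $z$. Hence $\sgn\varphi(z)+\sgn\varphi(-z)$ is non-positive everywhere and equals $-2$ near the origin.

By this fact and the strict form of \eqref{eq:threshold}, both factors on the right of \eqref{eq:product} are negative. The difference \eqref{eq:difference} is therefore positive. By \eqref{eq:ties} its two terms sum to one, which proves (ii).

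Under the assumption of (iii), $q-\P(A)$ has the sign of
\[
\tilde f_t=f_t+t\sqrt{1-\delta^*}=\sqrt{1-\delta^*}\;M(P_1+t,\dots,P_N+t).
\]
Since $t>0$ and $\delta_i>0$, we have $P_i+t<X_i/\sqrt{1-\delta_i}$ for every $i$. Responsiveness gives $\tilde f_t<f_0$. The function $\tilde f_t$ has the same gradient as $f_t$, and $\tilde f_t(\xi)$ has no atoms. The argument for (ii) thus applies with $\tilde f_t$ in place of $f_t$. \qed

\subsection{Proof of Theorem \ref{thm:additive}}

Let $X_i=\sum_{k\in B_i}\xi_k$, $X^*=\sum_{k}\xi_k$, and $Z_i=X^*-X_i$. By independence, the score of Forecaster $i$ is $H_i(X_i-t)$, where
\[
H_i(y)=G^{-1}\{\E\,G(y+Z_i)\}.
\]
The symmetry of $R$ and $Z_i$ makes $H_i$ odd. The density $G'$ is bounded and continuous, so we may differentiate under the expectation. With the concave function $I=G'\circ G^{-1}$, Jensen's inequality gives
\[
0<H_i'(y)=\frac{\E\,I\{G(y+Z_i)\}}{I\{\E\,G(y+Z_i)\}}\le1 .
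\]
Define the following functions of $(\xi_1,\dots,\xi_m)$:
\[
f_t=M\{H_1(X_1-t),\dots,H_N(X_N-t)\},\qquad g_t=X^*-t-f_t .
\]
They have the signs of $q-1/2$ and $p^*-q$, where $p^*=G(X^*-t)$ is the oracle's forecast.

Suppose one $\xi_k$ is raised by $h\ge0$, or $t$ is lowered by $h$. Then $X^*-t$ rises by $h$, and each score rises by an amount in $[0,h]$. By (R2) and (R3), $f_t$ also rises by an amount in $[0,h]$. Hence $f_t$ and $g_t$ are both non-decreasing in every $\xi_k$ and non-increasing in $t$.

Bounded, coordinatewise non-decreasing functions of independent real random variables have non-negative covariance (Harris, 1960; Esary et al., 1967). Thus \eqref{eq:product} holds here too. The functions $f_0$ and $g_0$ are odd and the vector $(\xi_1,\dots,\xi_m)$ is symmetric, so $\E\sgn f_0=\E\sgn g_0=0$. By monotonicity in $t$, the two factors on the right of \eqref{eq:product} are both non-positive for $t\ge0$ and both non-negative for $t\le0$. The difference \eqref{eq:difference} is therefore non-negative. \qed

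\section*{REFERENCES}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{0.3em}

\noindent\hspace{-1.5em}Akopyan, A. and Karasev, R. (2018). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.

Arieli, I., Babichenko, Y., and Smorodinsky, R. (2018). Robust forecast aggregation. \emph{Proceedings of the National Academy of Sciences}, 115, E12135--E12143.

Baron, J., Mellers, B. A., Tetlock, P. E., Stone, E., and Ungar, L. H. (2014). Two reasons to make aggregated probability forecasts more extreme. \emph{Decision Analysis}, 11, 133--145.

Bobkov, S. G. (1996). Extremal properties of half-spaces for log-concave distributions. \emph{Annals of Probability}, 24, 35--48.

Bobkov, S. G., G\"otze, F., and Houdr\'e, C. (2001). On Gaussian and Bernoulli covariance representations. \emph{Bernoulli}, 7, 439--451.

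Chen, Z., Peng, C., and Tang, W. (2026). Prior-agnostic robust forecast aggregation. arXiv:2604.24517.

Ernst, P., Pemantle, R., Satop\"a\"a, V., and Ungar, L. (2016). Bayesian aggregation of two forecasts in the partial information framework. \emph{Statistics \& Probability Letters}, 119, 170--180.

Esary, J. D., Proschan, F., and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Annals of Mathematical Statistics}, 38, 1466--1474.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. \emph{Geometric and Functional Analysis}, 13, 178--215.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 13--20.

Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{Journal of Applied Probability}, 18, 76--90.

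Lichtendahl, K. C., Grushka-Cockayne, Y., Jose, V. R., and Winkler, R. L. (2022). Extremizing and antiextremizing in Bayesian ensembles of binary-event forecasts. \emph{Operations Research}, 70, 2998--3014. Earlier version: arXiv:1705.02391.

Neyman, E. and Roughgarden, T. (2022). Are you smarter than a random expert? The robust aggregation of substitutable signals. \emph{Proceedings of the 23rd ACM Conference on Economics and Computation}.

Pitt, L. D. (1982). Positively correlated normal variables are associated. \emph{Annals of Probability}, 10, 496--499.

Ranjan, R. and Gneiting, T. (2010). Combining probability forecasts. \emph{Journal of the Royal Statistical Society, Series B}, 72, 71--91.

Satop\"a\"a, V. A. (2017). Combining information from multiple forecasters: Inefficiency of central tendency. arXiv:1706.06006.

Satop\"a\"a, V. A., Jensen, S. T., Pemantle, R., and Ungar, L. H. (2017). Partial information framework: Model-based aggregation of estimates from diverse information sources. \emph{Electronic Journal of Statistics}, 11, 3781--3814.

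Satop\"a\"a, V. A., Pemantle, R., and Ungar, L. H. (2016). Modeling probability forecasts via information diversity. \emph{Journal of the American Statistical Association}, 111, 1623--1633. arXiv:1406.2148.

Satop\"a\"a, V. A. and Ungar, L. H. (2015). Combining and extremizing real-valued forecasts. arXiv:1506.06405.

Sheppard, W. F. (1899). On the application of the theory of error to cases of normal distribution and normal correlation. \emph{Philosophical Transactions of the Royal Society A}, 192, 101--167.

\endgroup
\end{document}
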